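# Hill Climbing Toward Competitive Districts Can Take Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Chuang, Hanguir and Stein showed that maximizing the number of competitive districts is NP-hard, yet hill climbing with single-node flips makes every district competitive on maps of North Carolina and Arizona. We show that this success cannot be turned into a polynomial worst-case guarantee, even for two districts in a tied state where a competitive plan is easy to draw. Our results apply to both of their competitiveness scores, with populations written in binary.

First, we construct grids with ten rows and $n$ cells, each with a starting plan, on which every descent of the score ends with two competitive districts, but only after $2^{\Omega(n)}$ flips during which both districts are landslides. On ten-row grids it is PSPACE-complete to decide whether hill climbing from a given plan ends in near-ties. Second, on planar maps we prove a $2^{\Omega(\sqrt n)}$ bound from almost every starting plan. The same bound holds for the randomized procedure with uniformly random restarts, for all fixed weights that value competitiveness at least as much as compactness.

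## 1 Introduction

A district is *competitive* if either party could plausibly win it. Some U.S. states ask their mapmakers to favor such districts, so it matters which algorithms can be relied on to draw them.

Chuang, Hanguir and Stein [5] give two contrasting answers. Maximizing competitive districts is NP-hard, already for two districts on a grid with three rows. On the other hand, a heuristic that moves one precinct at a time, preferring moves that bring vote shares closer to 50%, works very well on real data. They attribute the contrast to the difference between exact and approximate optimization, since their reduction depends on the precise edge of the competitive range.

In this work we ask whether the heuristic has a guarantee once the source of that hardness is removed. There are three reasons to hope so.

1. With two districts and a statewide tie, the scores are aligned with the goal: they vanish exactly when both districts are tied.
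2. While both districts are uncompetitive, each score depends on only two numbers, the population and the vote margin of one district.
3. If margins are measured in votes instead of percentages, hill climbing with two districts stops after $O(n^2)$ flips on every graph with $n$ cells (Appendix B). District populations are nearly equal, so the two measures look interchangeable.

### 1.1 Contributions

We show that hill climbing can nevertheless need exponentially many flips, whichever improving flips it chooses. The small permitted variation in district population is enough to carry out any polynomial-space computation.

Theorem 1 proves this on ten-row grids with a prescribed starting plan. It involves no borderline districts: it is PSPACE-hard to tell whether the search ends with two margins below 1% or keeps both above 99%. Predicting the heuristic is therefore harder than deciding whether a competitive plan exists, unless NP = PSPACE. Theorem 2 extends the lower bound to random starting plans and to the randomized procedure of [5], on planar maps that are not grids.

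Like the reductions in [5], ours use exponentially large populations. For strictly improving flips this is unavoidable (Appendix B).

## 2 Related Work

**Optimizing competitiveness.** DeFord, Duchin and Solomon [7] study vote-band measures and use hill climbing to optimize them. We analyze the scores and procedure of [5]. Dharangutte et al. [8] and Chen et al. [4] give hardness and approximation results for packing balanced districts. We know of no earlier lower bound on the number of flips needed to optimize competitiveness.

**Local moves in redistricting.** Akitaya et al. [1] show that reachability under flips is PSPACE-complete when the number of districts is part of the input. Slow mixing is known for flip walks [10, 13] and for recombination [3]. Those results concern the structure of the space of plans, whereas the delay in Theorem 1 is produced by the vote score. For Theorem 2 we also borrow an idea of Jerrum, Valiant and Vazirani [12], brought to districting by Najt, DeFord and Solomon [13]: many parallel gadgets can concentrate probability on selected plans and create a bottleneck.

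**Complexity of local search.** Exponential bounds for all pivot rules, together with PSPACE-hardness of predicting the outcome, are classical for problems such as weighted Max-Cut [14, 16]. Papp [15] gives a short construction for binary quadratic optimization, and recent work treats very sparse constraint systems [6, 11]. These constructions use objectives with a growing number of interaction terms. Our objective is prescribed and has one term for each of two districts. We reduce from the subset-sum games of Fearnley and Jurdziński [9], which build on work of Travers [17]. We also follow [9] in storing a recursion stack in the digits of a single number.

## 3 Preliminaries and Problem Formulation

### 3.1 Voting setting

We use the model of [5]. A state is a graph $G$ whose cells contain Party A voters, Party B voters and swing voters. For a set $D$ of cells, write $Pop(D)$ for its population, $Swing(D)$ for its number of swing voters, and $Mar(D)$ for its *margin*, the number of A voters minus the number of B voters.

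Fix $0<\varepsilon<\frac16$ and $0<\delta<\frac12$. A *plan* is a partition of $G$ into connected districts $D_1,D_2$, each with population in the range $(1\pm\varepsilon)Pop(G)/2$. There are two notions of a competitive district.

- In the *vote-band* model there are no swing voters, and $D$ is competitive if $|Mar(D)|\le 2\delta\,Pop(D)$.
- In the *swing* model, $D$ is competitive if $|Mar(D)|\le Swing(D)$.

Everything below holds in both models. Fix also $0<\gamma<\min\{2\delta,1-2\delta\}$. Hidden constants may depend on $\varepsilon$ and $\gamma$.

**Definition 1.** A plan is *lopsided* if both districts satisfy $|Mar(D)|\ge(1-\gamma)Pop(D)$. It is *close* if both districts are competitive and satisfy $|Mar(D)|\le\gamma\,Pop(D)$.

A lopsided plan has no competitive district in either model.

### 3.2 Scores and flips

The scores $J_{VBC}$ and $J_{sw}$ of [5], summed over districts, both have the form
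$$J=\sum_{i=1}^2\alpha(D_i)\left(\frac{Mar(D_i)}{2\,Pop(D_i)}\right)^2 .$$
Here $\alpha(D)=1$ if $D$ is uncompetitive. Otherwise $\alpha(D)$ is $1/16$ in the vote-band model and $0.64$ in the swing model. The *cost* of a plan is $wJ+w_{iso}J_{iso}$, where $J_{iso}=\sum_i \mathrm{perimeter}(D_i)^2/\mathrm{area}(D_i)$.

A *flip* moves one cell to the other district, provided that the result is a plan. Each step of the *randomized procedure* of [5] chooses a flip with probability proportional to $\exp(-\text{change in cost})$. The procedure restarts from a random plan on a fixed schedule. The experiments in [5] use $w=10^5$ and $w_{iso}=3$.

**Definition 2.** A *descent* is a finite sequence of flips, none of which increases $J$, ending at a plan where no flip decreases $J$.

This includes hill climbing on $J$ under every rule for choosing among improving flips.

### 3.3 Subset-sum games

A *$k$-round game* consists of nonnegative integers $c_1,\dots,c_{2k},\tau$, written in binary. It is *winning* if
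$$\forall x_{2k}\,\exists x_{2k-1}\cdots\forall x_2\,\exists x_1\in\{0,1\}:\quad \sum_i c_ix_i=\tau .$$
Deciding whether a game is winning is PSPACE-complete [9, Lemma 2]. In [9] each choice is between two given numbers. Subtracting the smaller from both, and from the target, gives the form above.

## 4 Hardness Results

**Theorem 1 (Grids).** *From a $k$-round game one can construct, in polynomial time, a $10\times O(k)$ grid with $Mar(G)=0$ and a lopsided starting plan such that every descent from that plan satisfies the following.*

*(a) It has at least $2^k$ flips, and the plan stays lopsided through the first $2^k$ of them.*

*(b) If the game is winning, it ends at a close plan.*

*(c) If the game is not winning, it visits only lopsided plans.*

*In both cases a close plan exists and can be computed in polynomial time.*

The all-zero game is winning. It gives grids with $n$ cells and $O(n)$-bit populations on which every descent succeeds, but only after $2^{\Omega(n)}$ flips.

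**Corollary 1.** *Given a ten-row grid and a plan, it is PSPACE-complete to decide whether some descent from that plan ends at a close plan.*

Hardness follows from (b) and (c). For membership, guess the flips one at a time and apply Savitch's theorem.

**Theorem 2 (Random starts).** *From a $k$-round game one can construct, in polynomial time, a planar map with $O(k^2)$ cells and $Mar(G)=0$, together with a close plan, such that the following hold.*

*(i) From all but a $2^{-3k}$ fraction of plans, every descent satisfies (a)–(c).*

*(ii) Fix any weights $0\le w_{iso}\le w$ and any restart schedule, and draw the starting plans independently and uniformly. With probability at least $1-2^{-k}$, the randomized procedure sees only lopsided plans in its first $2^k$ steps.*

Both reductions pass through an intermediate model.

**Definition 3 (Chain system).** A *chain system* has a set of *items* arranged in disjoint sequences called *chains*, a set of pairs of items called *conflicts*, and an integer *field* $f$. Item $e$ has an integer *weight* $p_e\ge0$ and an integer *threshold* $t_e$.

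A *configuration* is a set of items, said to be *on*, that consists of a prefix of each chain and contains no conflict. Its *load* $L$ is $f$ plus the total weight that is on. Write $L_e$ for the load not counting $e$. A *move* switches one item and must produce a configuration. Switching $e$ on is *legal* if $L_e<t_e$, and switching it off is *legal* if $L_e\ge t_e$.

Write $X[i]$ for the $i$th item of chain $X$. A *triple* consists of chains $U,Y,F$ of lengths $13,3,12$, whose only conflicts are
$$\{U[9],F[9]\},\qquad \{U[11],Y[3]\},\qquad \{Y[3],F[5]\}.$$

**Theorem 3 (Chain systems).** *From a $k$-round game one can construct, in polynomial time, a chain system consisting of $O(k)$ triples and $O(k)$ conflict-free chains of length three. One of the latter is called the driver. Start with the driver full and all other chains empty. Every configuration reached by legal moves satisfies the following.*

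*(a) If it was reached in at most $2^k$ moves, the driver is nonempty and a legal move exists.*

*(b) If the game is winning, the driver is empty or a legal move exists.*

*(c) If the game is not winning, the driver is nonempty.*

Theorem 3 is proved in Appendix A.1 and Theorem 2 in Appendix A.2.

To prove Theorem 1, we turn each chain into a thin path of cells along which $D_1$ can advance. Contiguity enforces the prefixes and conflicts, and the population of $D_1$ represents the load. Emptying the driver releases enough voters to tie both districts.

*Proof of Theorem 1.* Take the system of Theorem 3, and let $\nu$ be its number of items. Replace $p_e$ by $4\nu p_e+1$, $f$ by $4\nu f$, and $t_e$ by $4\nu t_e-2\nu$. The new value of $L_e$ lies in $[4\nu L_e,4\nu L_e+\nu]$, so the legal moves are unchanged. We may therefore assume that always
$$p_e\ge1\quad\text{and}\quad |L_e-t_e|\ge1. \tag{1}$$
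Fix an integer $q\ge\max\{100,10/\gamma,1/\varepsilon\}$.

**Layout.** Number the rows $0,\dots,9$. The grid consists of the following strips, placed side by side.

- Each triple occupies a copy of Figure 1.
- Each conflict-free chain other than the driver occupies rows 1–3 of the middle column of a strip of width three.
- One strip, with columns $0,\dots,2q-1$, contains two new chains. In (row, column) coordinates,
$$E=(1,1),(2,1),(3,1),(3,2),\dots,(3,q-2),(4,q-2),(5,q-2),(6,q-2),$$
$$E'=(1,q-1),(2,q-1),(2,q),\dots,(2,2q-2).$$
The first $q$ cells of $E$ are *A-blocks*, and its last three cells are the driver. The last $q$ cells of $E'$ are *B-blocks*. We declare $\{E[q],E'[2]\}$ a conflict.

Cells outside row 0 and outside all chains form the *background*.

```
row 0   #    #    #    #    #    #    #    #    #
row 1   .    U1   a    a    a    Y1   b    F1   .
row 2   .    U2   a    a    a    Y2   b    F2   .
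row 3   .    U3   a    U13  a    Y3   b    F3   .
row 4   .    U4   a    U12  U11  c    F5   F4   .
row 5   .    U5   a    a    U10  c    F6   .    .
row 6   .    U6   U7   U8   U9   c    F7   .    .
row 7   .    .    .    .    .    F9   F8   .    .
row 8   .    .    .    F12  F11  F10  .    .    .
row 9   .    .    .    .    .    .    .    .    .
```

*Figure 1: A triple. The background consists of an outer region (dots) and three pockets (a, b, c). Conflicting cells meet at a corner.*

In the starting plan, $D_1$ consists of row 0, all of $E$, and $E'[1]$. A chain cell is *on* when it belongs to $D_1$.

**Observation 1.** *Suppose row 0 lies in $D_1$ and the background lies in $D_2$. Both districts are connected if and only if the cells that are on form a prefix of each chain and contain no conflict.*

Each chain is an induced path, only its first cell is adjacent to row 0, and distinct chains are nonadjacent. So $D_1$ is connected exactly when the prefix condition holds. Assume that it does.

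Each conflict is a diagonal of a $2\times2$ square whose other two cells are background. If both conflicting cells are on, their prefixes, this diagonal and part of row 0 form a closed curve separating those two background cells. Hence $D_2$ is disconnected.

If a conflicting cell is off, it joins those two background cells. The conflicts in Figure 1 join pockets a and b to c, and c to the outer region. The conflict between $E$ and $E'$ joins the one pocket of that strip to the outer region. The outer region is connected, and every chain cell has a background neighbor. So $D_2$ is connected when no conflict is fully on.

**Voters.** Let the integer $\Lambda$ be the maximum of the number of cells, $|f|+\sum_e p_e$, and all $|t_e|$. For a sufficiently large integer constant $C$, put
$$N=C\Lambda^2,\qquad H=4q^2\Lambda N^3,\qquad z_0=1-\frac9q,\qquad \beta=\frac{z_0}{2q},\qquad \eta=\frac{2\Lambda}{N}\le\frac{\beta}{10}.$$
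The leftmost cells of rows 0 and 9 are *anchors*. Every cell that is not an item, block or anchor is a *filler*. In particular, $E'[1]$ is a filler.

- Item $e$ has population $Hp_e/N$ and margin $-3z_0Hp_e(t_e+p_e/2)/N^2$.
- Each block has $\beta H$ voters, all of the party in its name.
- Each filler has $H/N^3$ voters. They are B voters if it starts in $D_1$, and A voters if it starts in $D_2$.
- The anchors are chosen so that $Pop(G)=2H$, $Mar(G)=0$, and initially $Pop(D_1)=H(1+L/N)$ and $Mar(D_1)=z_0H$. In the swing model, $8H/q$ voters of each anchor are swing voters. No other cell has swing voters.

Up to an error of $O(\eta H)$, each anchor has population $(1-z_0/2)H$ and absolute margin $z_0H/2$. These differ by $9H/q$, which leaves room for the swing voters. All populations, margins and swing counts are even integers, so all voter counts are nonnegative integers. Each anchor has more than $2\varepsilon H$ voters and therefore can never flip.

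For any plan, write $Pop(D_1)=H(1+x)$ and $Mar(D_1)=Hz$. Then $Pop(D_2)=H(1-x)$ and $Mar(D_2)=-Hz$, and population balance means $|x|\le\varepsilon$. If the anchors and fillers are in place, and $i_A$ A-blocks and $i_B$ B-blocks have changed district, then
$$|x-(i_B-i_A)\beta|\le\eta,\qquad |z-z_0+(i_A+i_B)\beta|\le\eta. \tag{2}$$

Call a flip *mixing* if it moves an all-A cell into $D_2$ or an all-B cell into $D_1$, and leaves $z>0$.

**Observation 2.** *A mixing flip strictly decreases $J$. Hence, while $z>0$, a descent never moves a filler and never moves a block back.*

Suppose the cell has $p$ voters. Both absolute margins fall from $Hz$ to $Hz-p$. For a district of population $P\ge Hz$,
$$\frac{Hz-p}{P-p}\le\frac{Hz}{P}\qquad\text{and}\qquad\frac{Hz-p}{P+p}<\frac{Hz}{P}.$$
No swing voters move, so a competitive district stays competitive in either model, and neither factor $\alpha$ increases. Thus $J$ decreases. Moving a filler or returning a block is the reverse of a mixing flip.

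Call a plan *early* if all anchors, fillers and blocks are in their starting districts. By (2), both districts then have $|Mar|/Pop\ge z_0-2\eta\ge1-\gamma$. So early plans are lopsided.

**Observation 3.** *In an early plan, the flips of items are exactly the moves of the chain system. Legal moves decrease $J$ and illegal moves increase it, in each case by at least $1/N^2$.*

The first statement follows from Observation 1 and $|x|\le\eta<\varepsilon$. For the second, both districts are uncompetitive, so
$$J=\frac{z^2(1+x^2)}{2(1-x^2)^2},\qquad \log J=2\log z+3x^2-\log2+O(x^4). \tag{3}$$
Just before $e$ is switched on,
$$x=\frac{L_e}{N}+O(N^{-3}),\qquad z=z_0+O(\Lambda^2/N^2). \tag{4}$$
(The first error term is zero here. We allow it for use in Appendix A.2.) Switching $e$ on therefore changes $\log J$ by
$$-\frac{6p_e(t_e+p_e/2)}{N^2}+\frac{6p_e(L_e+p_e/2)}{N^2}+O\!\left(\frac{\Lambda^4}{N^4}\right)=\frac{6p_e(L_e-t_e)+O(C^{-2})}{N^2}.$$
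By (1), this has the sign of $L_e-t_e$ and absolute value at least $5/N^2$. Switching $e$ off is the reverse flip. Since $J\ge0.4$ in early plans, the observation follows.

**Observation 4.** *A plan with $|z|\le1/q$ has $J\le1/q^2$. A plan with the anchors in place and $J\le1/q^2$ is close.*

The first claim holds because $|x|<1/6$ gives $J\le0.72z^2$. For the second, $\alpha\ge1/16$ gives $|Mar(D_i)|/Pop(D_i)\le8/q\le\gamma<2\delta$. Applied to the smaller district, this shows that the common absolute margin is at most $8H/q$. In the swing model, each anchor has that many swing voters.

**Completing the proof.** By Observations 2 and 3, a descent makes only legal moves until a block flips. By Observation 1, the first block to flip must be $E[q]$, and the driver must then be empty. Parts (a) and (c) now follow from Theorem 3(a) and (c).

Suppose the game is winning, and suppose a descent has $z>1/q$ throughout. We find a flip that decreases $J$ at its last plan.

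- If no block has moved, Theorem 3(b) gives a legal move or an empty driver. In the latter case, $E[q]$ has a mixing flip.
- If $1\le i_A\le i_B$, then $i_A<q$ by (2). The next A-block has a mixing flip, which lowers $x$ to a value of at least $-\beta-\eta>-\varepsilon$.
- If $i_A>i_B$, then $E[q]$ is off. The next B-block has a mixing flip, which raises $x$ to a value of at most $\eta<\varepsilon$.

This contradicts the definition of a descent. So the descent reaches $z\le1/q$. At the first such moment $z>0$, since no flip changes $z$ by more than $\beta$. By Observation 4, every plan from then on is close. This proves (b).

Finally, take the starting plan, switch all of $E$ off, and switch all of $E'$ on. By Observations 1 and 4 and by (2), the result is a close plan, whatever the game. ∎

**Adding compactness.** Values of $J$ are fractions with denominator at most $100H^4$, so unequal values differ by at least $H^{-9}$. Draw the cells as unit squares, except that each anchor is enlarged outward from its corner to a square of side $H^{10}$. This does not change the graph. Each district now has perimeter $\Theta(H^{10})$ and area $\Theta(H^{20})$, and a flip changes both by $O(1)$. Thus
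$$\text{every flip changes } J_{iso}\text{ by at most }H^{-9}/2. \tag{5}$$
For $w>0$ and $0\le w_{iso}\le w$, every maximal sequence of cost-decreasing flips is therefore a descent, and Theorem 1 applies to it. With all cells unit squares, $J_{iso}\le16\Lambda$, and the same conclusion holds when $w_{iso}\le H^{-10}w$.

### 4.1 Discussion of Complexity Results

The difficulty does not come from the optimization problem, since a close plan can be written down directly. Nor does it come from bad local optima in the winning case, where every descent succeeds. It comes from the term $3x^2$ in (3). Dividing by district population makes the preferred district of one cell depend on the total population of all the other cells in $D_1$.

The results have limits. The populations are exponentially large and carefully tuned. Theorem 1 prescribes the starting plan. Theorem 2 uses cells of unbounded degree and two cells of very large area, and it keeps the weights fixed over time. The restart distribution is not specified in [5], and we treat only the uniform one. None of this conflicts with the experiments in [5].

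## 5 Conclusion

With two districts, a tied electorate and an easily drawn competitive plan, hill climbing can still spend exponentially many steps on landslides. Accepting an approximate answer is therefore not enough to explain its practical success. An explanation must also use properties of real precinct data.

We leave open whether finding an arbitrary local optimum of $J$, by any method, is PLS-complete for two districts. We also do not know whether Theorem 2 holds on rectangular grids.

## A Further Proofs

### A.1 Hardness of Chain Systems

Here we prove Theorem 3. The system has levels of geometrically increasing weight. Each level runs the levels below it once or twice. It controls them by changing the field that they experience, and it reads their answer from the load.

**The recursion.** Let $m=2k+2$, $a_1=1$, $a_2=0$ and $a_{i+2}=c_i$. Let $V_0(\sigma)$ be 1 if $\sigma>\tau$ and 0 otherwise. For $j\ge1$, let
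$$V_j(\sigma)=\begin{cases}o_1&\text{if }V_{j-1}(\sigma)=1,\\ o_2&\text{if }V_{j-1}(\sigma)=0\text{ and }V_{j-1}(\sigma+a_j)=1,\\ o_3&\text{otherwise,}\end{cases}$$
where $(o_1,o_2,o_3)$ is $(1,0,1)$ for $j=1$ and $(0,0,1)$ for $j\ge2$.

Then $V_1$ tests $\sigma\ne\tau$ and $V_2$ tests $\sigma=\tau$. For $j\ge2$, the value $V_j(\sigma)$ is the NOR of $V_{j-1}(\sigma)$ and $V_{j-1}(\sigma+a_j)$. Two consecutive NOR levels express $\forall\exists$. Hence $V_m(0)=1$ exactly when the game is winning.

**The machines.** Put $u_0=\tau+2+\sum_ja_j$ and $u_j=10^{4j}u_0$. We define chain systems $\mathcal M_0\subset\dots\subset\mathcal M_m$ whose field is supplied from outside. Each has four *settings* and five *marks*:
$$(h_0,h_1,h_2,h_3)=(3000,-10,-30,-50)\,u_j,\qquad (b_0,\dots,b_4)=(1,6,14,100,1000)\,u_j .$$
The system $\mathcal M_0$ has no items, and its marks are instead $(u_0,0,0,0,\tau+1)$.

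For $j\ge1$, write $u=u_j$ and $T=3000u$, and use primes for the settings and marks of $\mathcal M_{j-1}$. Level $j$ uses the following kinds of item.

| Item | Weight | Threshold |
|---|---|---|
| pad | $0$ | $T$ |
| arm | $u$ | $-15u$ |
| lock | $u$ | $T$ |
| start | $36u+h_0'$ | $-35u$ |
| clear | $0$ | $h_0'+b_0'$ |
| lift$_i$ ($i=1,2$) | $2iu+h_3'-h_0'$ | $T$ |
| tip$_i$ ($i=1,2$) | $2iu+h_3'-h_1'$ | $h_1'$ |
| drop$_2$ | $h_1'-h_2'$ | $h_2'+b_1'$ |
| drop$_3$ | $h_2'-h_3'$ | $h_3'+b_2'$ |
| done | $0$ | $h_3'+b_3'$ |
| test | $0$ | $h_3'+b_4'$ |
| again | $h_0'-h_3'+a_j$ | $T$ |
| exit$_i$ ($i=1,2,3$) | $100u$ if $o_i=0$; $1000u$ if $o_i=1$ | $T$ |

We obtain $\mathcal M_j$ by adding seven chains to $\mathcal M_{j-1}$. Exponents denote repetition, and $i\in\{1,2\}$.

- $U_1$: start, clear, lift$_1$.
- $U_2$: arm, lock, pad$^6$, test, pad, again, clear, lift$_2$.
- $U_3$: arm, lock, pad$^6$, test, pad, exit$_3$, pad$^2$.
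- $Y_i$: arm, lock, exit$_i$.
- $F_i$: pad$^4$, test$^4$, done, drop$_3$, drop$_2$, tip$_i$.

The chains $(U_{i+1},Y_i,F_i)$ form a triple for $i=1,2$.

The chain $F_i$ has total weight $2iu$, and its last item has weight at least $u$. The items of level $j$ other than exits have total weight $56u+h_3'+a_j\le56u$. The exits have total weight at most $2100u$.

An *input* to $\mathcal M_j$ is an integer $\sigma$ with $0\le\sigma\le a_{j+1}+\dots+a_m$. The *reading* of $\mathcal M_j$ is $\sigma$ plus the weight that is on in $\mathcal M_j$. By induction, it is less than $2157u_j$. In particular, a reading of $\mathcal M_{j-1}$ always lies in $[0,u)$.

A *run* on input $\sigma$ starts in any configuration with reading less than $b_0$ and has three stages. In stage $s$ the field is $h_s+\sigma$, and arbitrary legal moves are made. For $s=1,2$, the run may pass to stage $s+1$ at any moment when the reading is at least $b_s$. The run is *complete* once the reading is at least $b_3$ in stage 3. Moves may continue after that.

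**Lemma 1.** *For every $j$ and every input $\sigma$, the system $\mathcal M_j$ has the following properties.*

1. *If the field is at least $h_0$, no item can be switched on, and a legal move exists whenever the reading is at least $b_0$.*
2. *In stage $s$ of a run, a legal move exists whenever the reading is less than $b_s$.*
3. *Once the reading is at least $b_s$ in stage $s$, it remains so for the rest of the run.*
4. *Once the run is complete, the reading is at least $b_4$ if and only if $V_j(\sigma)=1$.*
5. *For $j\ge1$, a complete run contains a complete run of $\mathcal M_{j-1}$ on $\sigma$. If $V_{j-1}(\sigma)=0$, it also contains a later, disjoint complete run on $\sigma+a_j$.*

*Proof.* For $j=0$ the reading is always $\sigma<u_0$, and the claims follow from the choice of marks. Let $j\ge1$ and assume the lemma for $\mathcal M_{j-1}$.

All thresholds in $\mathcal M_j$ are at most $T=h_0$. At a field of at least $h_0$, nothing can go on, and the last on item of any chain can go off. A reading of at least $b_0=u>\sigma$ implies that some item is on. This proves property 1.

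Now consider a run. We describe the moves of level $j$. Lower levels may move at any time.

**Stage 1.** The reading starts below $u$. So $U_1,U_2,U_3,Y_1,Y_2$ are empty, because their first items have weight at least $u$. While they are empty, the load lies in $[-10u,-3u)$. Hence no arm or start can go on, and these chains stay empty.

All thresholds in $F_1$ and $F_2$ exceed $-u$. These chains can therefore only grow, and each can grow unless it is full. The reading is at least $b_1=6u$ exactly when both are full.

**Stage 2.** While $F_1,F_2$ are full and $U_1$ is empty, the conflicts keep $U_2[9]$, $U_3[9]$, $Y_1[3]$ and $Y_2[3]$ off. The load then lies in $[-24u,-15u)$. Hence $F_1,F_2$ stay full and $U_1$ stays empty.

The four arms, the four locks and the pads directly after them can go on in order and cannot go off. The reading is at least $b_2=14u$ exactly when all four locks are on.

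**Stage 3.** The load is always below $T$. So an item of threshold $T$ never goes off, and it can go on whenever its chain and conflicts permit. In particular, the arms and locks stay on. The pads directly after the locks may go on at any time, without affecting the load.

Initially the load lies in $[-36u,-35u)$. Apart from those pads, the only legal move of level $j$ switches start on. This begins *call 1*. *Call 2* begins if the item again goes on. We follow the calls until some exit goes on.

Put $\sigma_1=\sigma$ and $\sigma_2=\sigma+a_j$. During call $i$, let $r$ be the reading of $\mathcal M_{j-1}$ on input $\sigma_i$, and write the load as $y+r$. Then $\mathcal M_{j-1}$ experiences the field $y+\sigma_i$, and only moves of level $j$ change $y$. Note that tip$_i$ can go off exactly when
$$y+r\ge 2iu+h_3'. \tag{6}$$

Call $i$ begins with $y=h_0'$, with $F_i$ full, and with clear as the next item of $U_i$. In the four steps below, $y\le 2iu+h_3'$. The remaining items of level $j$ do not interfere with these steps, for the following reasons.

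- In call 1, (6) keeps $F_2$ full, which blocks $U_3[9]$ and $Y_2[3]$. Start cannot go off before lift$_1$ goes on, because the load not counting start is then $-36u+r$. Afterwards lift$_1$ holds it on.
- In call 2, lift$_1$ and again are permanently on, and hence so is $U_2[9]$. This blocks $Y_1[3]$ and $F_1[9]$. Only weight-zero items of $F_1$ can still move.
- In call $i$, both $U_{i+1}[9]$ and $Y_i[3]$ are blocked until the item done of $F_i$ goes off.

*Step 1: $y=h_0'$.* Condition (6) fails. By property 1, $r$ cannot increase, and $\mathcal M_{j-1}$ has a legal move while $r\ge b_0'$. The item clear of $U_i$ can go on exactly when $r<b_0'$, and it cannot then go off. Next lift$_i$ goes on.

*Step 2: $y=2iu+h_3'$.* This exceeds $h_0'$, so $r<b_0'$ continues to hold. By (6), tip$_i$ can go off. When it does, $y$ becomes $h_1'$ and a run of $\mathcal M_{j-1}$ on $\sigma_i$ begins.

*Step 3: $y=h_1'$, then $y=h_2'$.* Since $r\ge0$, tip$_i$ cannot return. The item drop$_2$ can go off exactly when $r\ge b_1'$, and this sets $y=h_2'$. Then drop$_3$ can go off exactly when $r\ge b_2'$, and this sets $y=h_3'$. These are permitted changes of stage for the inner run. By property 3, neither item can return. By property 2, $\mathcal M_{j-1}$ has a legal move whenever the next drop is not yet legal.

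*Step 4: $y=h_3'$.* The item done can go off exactly when $r\ge b_3'$, that is, when the inner run is complete. Until then $\mathcal M_{j-1}$ has a legal move, and afterwards done cannot return. Once it is off, property 4 leaves two cases.

- If $V_{j-1}(\sigma_i)=1$, test items can only go off. So $U_{i+1}[9]$ stays off, the items $F_i[8],\dots,F_i[5]$ go off, and exit$_i$ goes on.
- If $V_{j-1}(\sigma_i)=0$, test items can only go on. So $F_i[5]$ stays on and blocks exit$_i$, while $U_{i+1}$ grows to its eleventh item. For $i=1$ this is again, which begins call 2 with $y=h_0'$. For $i=2$ it is exit$_3$.

Thus, until an exit goes on, a legal move exists and the reading of $\mathcal M_j$ lies in $[14u,57u)$. Afterwards the reading is permanently at least $100u=b_3$. This proves properties 2, 3 and 5.

The first exit to go on is exit$_i$ for an index $i$ with $o_i=V_j(\sigma)$. If $o_i=1$, the reading is permanently at least $1000u=b_4$.

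Suppose $o_i=0$. Then $i\in\{1,2\}$, and $U_3[9]$ is off at that moment. It stays off, because the load is now permanently at least $50u$. So exit$_3$ never goes on. If $i=2$, the item again blocks exit$_1$. If $i=1$, then $j\ge2$ and $o_2=0$. In both cases no exit of weight $1000u$ ever goes on, and the reading stays below $257u<b_4$. This proves property 4. ∎

*Proof of Theorem 3.* Let $h_s,b_s$ now refer to $\mathcal M_m$, with input 0. Set $f=h_3$, and add a driver whose items, written as (weight, threshold), are
$$(0,\;h_3+b_4),\qquad (h_2-h_3,\;h_3+b_2),\qquad (h_1-h_2,\;h_2+b_1).$$
All numbers have $O(k+\log u_0)$ bits.

Initially $\mathcal M_m$ is empty and experiences the field $h_1$, so a run begins. Exactly as in Step 3, the last two driver items take this run to stage 3 and never return. A legal move exists until the run is complete.

The first driver item has weight zero, so it does not affect the run. It can go off exactly when the reading is at least $b_4$ in stage 3. By property 4, this means that the run is complete and $V_m(0)=1$. This proves (b) and (c).

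For (a), we claim that for $j\ge3$ a complete run of $\mathcal M_j$ contains two disjoint complete runs of $\mathcal M_{j-2}$. If its first call returns 0, it makes two calls, and each contains such a run. If its first call returns 1, that call evaluated a NOR to 1, so it made two calls itself.

A complete run of $\mathcal M_{2k+2}$ therefore contains $2^k$ disjoint complete runs of $\mathcal M_2$, each with at least one move. Counting the driver's moves as well, the run is still incomplete after $2^k$ moves. ∎

### A.2 Random Starts and Randomized Flips

*Proof of Theorem 2.* Take the grid of Theorem 1. Let $n_0$ be its number of cells and $\Pi$ its starting plan. Call an edge *marked* if $\Pi$ cuts it. Every marked edge has an endpoint that is a filler or an anchor. Choose one such endpoint as the *base* of the edge.

Put $K=20(n_0+3k)$. For each marked edge, add $K$ *helper* cells, each adjacent to exactly the two endpoints. Draw them as tiny disjoint squares straddling the common side, of total perimeter at most 1. The map is planar and has $O(k^2)$ cells.

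A helper's *home* is the district that contains its base in $\Pi$. Give it two B voters if its home is $D_1$, and two A voters otherwise. Sending a helper home is then a mixing flip.

Assign all other voters as in Theorem 1, including helpers in the cell count for $\Lambda$ and placing them at home when choosing the anchors. Moving helpers changes $x$ and $z$ by at most $2\Lambda/H\le N^{-3}$ in total, so (2) and (4) remain true. Enlarge the anchors so that (5) holds. The close plan from Theorem 1, with all helpers at home, is still a close plan.

**Almost every plan extends $\Pi$.** We identify plans that differ only in the names of their districts. No helper is a district on its own, and the two neighbors of a helper are adjacent. So deleting the helpers from a plan leaves a partition of the grid into two nonempty connected sets.

Let there be $\ell$ marked edges. If a partition leaves a marked edge uncut, the $K$ helpers of that edge must join its endpoints. Such a partition has at most $2^{K(\ell-1)}$ extensions to a plan. If a partition cuts every marked edge, each of its connected parts lies within a part of $\Pi$, so it equals $\Pi$. All $2^{K\ell}$ extensions of $\Pi$ are plans. Hence the fraction of plans that do not extend $\Pi$ is at most
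$$2^{n_0-K}\le2^{-3k}.$$

**Proof of (i).** Start from an extension of $\Pi$. Every flip of a grid cell must still satisfy the contiguity conditions of the grid, and the score estimates are unchanged.

The only new obstacle is that flipping an item or block $v$ might strand a helper. Such a helper is away from home and lies in the district of $v$. Sending it home preserves contiguity. It also moves fewer voters than $v$ would, in the same direction, so it preserves population balance whenever the flip of $v$ would. Thus, wherever the proof of Theorem 1 exhibits a flip that decreases $J$, either that flip or a mixing flip of a helper is available. That proof now gives (a)–(c).

**Proof of (ii).** The first $2^k$ steps use at most $2^k$ starting plans. The probability that any of them fails to extend $\Pi$ is at most $2^{-2k}$. Condition on all of them extending $\Pi$. It suffices to show that the procedure leaves the early plans with probability at most $2^{-2k}$.

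By (3), in the region $|x|\le\eta$, $|z-z_0|\le\eta$ we have $0.9\le\partial J/\partial z\le1.1$ and $|\partial J/\partial x|\le0.1$. So a helper flip changes $J$ by at most $3/H$, and a filler flip increases $J$ by at least $1/(2N^3)$. Together with Observation 3 and (5), this gives the following bounds in an early plan.

- A helper flip changes the cost by at most $5w/H$.
- A filler flip or an illegal move increases the cost by at least $w/(4N^3)$.

*Case 1: $w>H/5$.* A filler flip or illegal move increases the cost by at least $H/(20N^3)\ge2000\Lambda$. As long as none has occurred, Theorem 3(a) shows that no block can flip and that a legal move exists. That move, or a mixing flip of a helper, is available and lowers the cost. The sum of $\exp(-\text{change in cost})$ over all flips is therefore at least 1.

Each step thus chooses a filler flip or illegal move with probability at most $\Lambda e^{-2000\Lambda}\le2^{-3k}$, since $\Lambda\ge k$. A union bound over $2^k$ steps finishes this case.

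*Case 2: $w\le H/5$.* We show that, with the required probability, no grid cell flips at all. Until one does, every helper can flip, and $\exp(-\text{change in cost})$ lies in $[1/e,e]$ for each helper flip.

The first grid cell to flip must be an endpoint of a marked edge. Its flip puts both endpoints in one district, so all $K$ helpers of that edge must already be there. Fix a marked edge and a district, and let $X$ count the helpers of that edge in that district. We bound the probability that $X$ reaches 0 before any grid cell flips.

At each start, $X$ is binomial with parameters $K$ and $1/2$. By Hoeffding's inequality, $X<K/20$ with probability at most $2^{-K/20}$. When $0<X\le K/20$, a step that changes $X$ decreases it with conditional probability at most
$$\frac{eX}{eX+(K-X)/e}\le\frac{e^2}{e^2+19}<\frac13 .$$
So $2^{-X}$ is a supermartingale in this range. Each time $X$ steps down from $K/20$, it reaches 0 before returning to $K/20$ or restarting with probability at most $2^{1-K/20}$.

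There are at most $2^k$ starts, at most $2^k$ such downward steps, and at most $4n_0$ choices of edge and district. The total probability is at most
$$12\,n_0\,2^{k-K/20}=12\,n_0\,2^{-n_0-2k}\le2^{-2k}.$$

In both cases the overall failure probability is at most $2\cdot2^{-2k}\le2^{-k}$. ∎

## B Polynomial Bounds

The following bounds show that large populations, and the division by district population, are both needed for long strictly improving sequences. The second is the standard argument for local search in two-machine scheduling; compare [2].

**Lemma 2.** *Consider two districts on any graph with $n$ cells.*

1. *Every sequence of flips that strictly decreases $J$ has length at most $(Pop(G)+1)^3$.*
2. *Every sequence of flips that strictly decreases $Mar(D_1)^2+Mar(D_2)^2$ has length at most $(n+1)^2$.*

*Proof.* The numbers of A voters, B voters and swing voters in $D_1$ determine $J$. These three numbers cannot repeat along a strictly decreasing sequence, which proves the first bound.

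For the second, let $\mu=Mar(D_1)-Mar(G)/2$. The objective is $2\mu^2+Mar(G)^2/2$, so each flip decreases $|\mu|$. In particular, a cell $v$ can flip only when $|Mar(v)|<2|\mu|$. If its flip reverses the sign of $\mu$, then $|Mar(v)|>2|\mu|$ from that point on, and $v$ never flips again. So there are at most $n$ reversals. Between reversals, all flips move $\mu$ in the same direction, so each cell flips at most once. The total is at most $n+n(n+1)<(n+1)^2$. ∎

For the all-zero game, Theorem 1 has $Pop(G)=2^{O(k)}$ and forces $Pop(G)^{\Omega(1)}$ flips. The first bound in Lemma 2 is therefore optimal up to the value of its exponent.
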